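# How much stability can itinerant receptors give to a postsynaptic scaffold?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sekimoto and Triller proposed that mobile receptors and scaffold proteins hold each other at a synapse. We ask how high a barrier, and how large a scaffold, a given number of receptors can sustain in this way. We consider finite equilibrium models in which molecules of the same kind only repel and each receptor binds at most $m$ scaffold units. Geometry and binding energies are arbitrary. We prove that, between the empty and localized states, the Landau function of every such model lies below that of a matched well-mixed lattice gas. For a large scaffold, uncrowded receptors and a nearly empty nonlocalized state, the barrier per receptor is therefore at most $(m-1)m^{-m/(m-1)}k_{\rm B}T$, and this constant is optimal. Under reversible kinetics with bounded exchange times and moderate single-unit energies, the bound also controls the switching time at the transition in large systems. Finally, receptors spread evenly at the occupancy reported for synapses cannot by themselves produce an all-or-none transition.

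## I. Introduction – Biological background and problem

Receptors enter and leave a synapse within minutes, while the postsynaptic density (PSD) lasts much longer [1]. Sekimoto and Triller [2] explained this by *reciprocal stabilization*: scaffold proteins retain receptors, and receptors retain scaffold proteins. Their mesoscopic free energy has a discontinuous transition between a nonlocalized phase, almost free of scaffold, and a localized phase. The transition disappears when the two species are uncoupled.

A synapse, however, is small. Reference [2] quotes about 50 receptors and 300 scaffold proteins, of which only 20–30% are bound to receptors [3]. It assumes that a system of this size can be treated as having phases, and it regards the low occupancy as natural for a collective mechanism. Its coupling function is chosen freely, so the model does not say what real receptors, each with a few binding sites, can achieve.

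We therefore ask: **over all spatial arrangements and all binding energies, how much reciprocal stabilization can $n$ receptors of valence $m$ provide?**

We answer this for equilibrium models in which receptor bridges are the only attraction between scaffold units. One inequality, exact at every size, bounds the free-energy profile (Theorem 1). Given a cap on the total free energy of receptor binding, it is the only constraint up to a logarithmic term (Theorem 2). It yields the optimal barrier and a restriction on stoichiometry (Corollaries 3 and 4). With additional kinetic assumptions it bounds the lifetime (Theorem 5). The mesoscopic model of [2], which also contains direct scaffold attraction, is treated in Proposition 6. Appendix C gives a nontechnical account.

## II. Physical interpretation

This section is heuristic. Throughout the paper $k_{\rm B}T=1$.

### A. Receptors act through their load

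Itinerant receptors are in equilibrium with the extrasynaptic membrane. The free energy that they contribute to a scaffold is therefore $-\Pi$, where $e^{-\Pi}$ is the probability that the scaffold carries no receptor. We call $\Pi$ the *load*.

If the receptors do not hinder each other, their number is Poisson distributed, and $\Pi$ equals its mean $n$. Stronger binding then helps only by recruiting more receptors.

### B. Thinning a synapse

Keep a random fraction $t$ of the scaffold units. One-body energies scale by $t$, repulsions fall at least as fast, and at least a fraction $t$ of the entropy remains. None of these terms lifts the free energy above the straight line joining the empty and full states.

A receptor bridging $m$ units survives with probability about $t^m$. The free energy thus exceeds the line by at most $(t-t^m)\Pi$. For $m\ge2$ the maximum of this factor is

$$
c_m=\max_{0\le t\le1}(t-t^m)=(m-1)\,m^{-m/(m-1)}. \tag{1}
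$$

Thus $c_2=1/4$, $c_3\simeq0.385$ and $c_4\simeq0.472$. We set $c_1=0$.

### C. Barrier and lifetime

A low barrier in the number of scaffold units need not imply fast switching, because a bottleneck could be hidden in their arrangement. Theorem 5 shows, under its assumptions, that hidden bottlenecks obey the same bound to leading order.

## III. Molecular model and phase equilibria

### A. Layers and variables

A function $U$ on the subsets of a finite set is called *repulsive* if

$$
U(\eta)=\sum_{Q\subset\eta,\ |Q|\ge2}U_Q,\qquad U_Q\in[0,\infty].
$$

This allows hard cores and many-body repulsions of any range.

**Sub-membrane layer.** Let $V$ be a finite set of placements of a scaffold unit in the synaptic zone. A placement may specify position, orientation and species, and a unit may be an oligomer. A configuration $\eta\subset V$ has weight

$$
a(\eta)=e^{-U(\eta)}\prod_{x\in\eta}z_x ,
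$$

with $U$ repulsive. The activities $z_x>0$ contain the cytoplasmic chemical potential and the trans-synaptic signal $h_0$ of [2]. We call $\eta$ *feasible* if $a(\eta)>0$. Subsets of feasible configurations are feasible.

Distinct placements $x,x'$ are *compatible* if $U_{\{x,x'\}}<\infty$. Let the integer $K$ bound the size of every pairwise compatible set. It corresponds to the saturation density of [2] times the synaptic area.

**Membrane layer.** A bound receptor has one of finitely many states $r$. Each has an activity $y_r\ge0$ and a set of anchors $D_r\subset V$ with $1\le|D_r|\le m$. A set $\xi$ of occupied states has weight

$$
b(\xi)=e^{-W(\xi)}\prod_{r\in\xi}y_r ,
$$

with $W$ repulsive. This covers steric exclusion and competition for binding sites. It also covers depletion of a conserved receptor pool at membrane coverage up to one half (Appendix A.3).

The pair $(\eta,\xi)$ has weight $a(\eta)b(\xi)$ if $D_r\subset\eta$ for all $r\in\xi$, and weight zero otherwise. We call any such model an *architecture*.

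### B. Construction of the Landau function

Let $\Xi(\eta)$ be the sum of $b(\xi)$ over all $\xi$ anchored in $\eta$, and put

$$
\Pi(\eta)=\ln\Xi(\eta),\quad w(\eta)=a(\eta)\Xi(\eta),\quad Z_k=\sum_{|\eta|=k}w(\eta),\quad G_k=-\ln Z_k .
$$

The probability of finding $k$ units is proportional to $e^{-G_k}$, and $G_0=0$.

Write $\langle\cdot\rangle_S$ for the equilibrium average given $|\eta|=S$. Put $\Pi_S=\langle\Pi(\eta)\rangle_S$ and $n=\langle|\xi|\rangle_S$. Appendix A.3 shows that

$$
n\le\Pi_S\le n\Big(1+\ln\frac1\theta\Big),\qquad \theta=\frac{n}{\big\langle\sum_{r:D_r\subset\eta}y_r\big\rangle_S}. \tag{2}
$$

Here $\theta$ is the ratio of actual binding to the binding extrapolated linearly from low receptor activity on the same scaffolds. *Uncrowded* means $\theta\simeq1$, and then $\Pi_S\simeq n$.

### C. Phases and the well-mixed architecture

Let $S_0<S$ be local minima of $G$, representing the nonlocalized and localized phases. The *transition* is the case where both are global minima. Define

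$$
B=\max_{S_0\le k\le S}G_k-\max\{G_{S_0},G_S\},\qquad g=\max\{0,-G_{S_0}\}.
$$

Thus $B$ is the lower of the two barriers, and $g$ is the depth of the nonlocalized phase.

Jensen's inequality gives $Z_ke^{-\Pi_k}\le\sum_{|\eta|=k}a(\eta)\le\exp(\sum_xz_x)$. Hence $g\le\sum_xz_x+\Pi_{S_0}$, so $g$ is small when the nonlocalized zone is dilute and nearly empty. This is the all-or-none situation of [2].

For $0\le k\le S\le K$ and $S\ge1$, put $m'=\min\{m,S\}$ and

$$
t=\frac kS,\qquad p_k=\binom{k}{m'}\Big/\binom{S}{m'},\qquad \Sigma_k=\ln\binom Kk-t\ln\binom KS .
$$

Log-concavity of the binomial coefficients gives $\Sigma_k\ge0$.

The *well-mixed architecture* has $K$ placements of equal activity $z$. It has one receptor state of activity $y$ for each $m'$-subset, and $U=W=0$. Its Landau function is

$$
-\ln\binom Kk-k\ln z-\binom k{m'}\ln(1+y).
$$

Choosing $z$ and $y$ to reproduce given values of $G_S$ and $\Pi_S$ turns this into

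$$
\hat G_k=t\,G_S+(t-p_k)\,\Pi_S-\Sigma_k . \tag{3}
$$

## IV. Results: Limits of the localization transition

### A. Effect of the architecture

**Theorem 1.** *For every architecture and every $S\ge1$ with $Z_S>0$,*

$$
G_k\le\hat G_k\qquad(0\le k\le S). \tag{4}
$$

*The well-mixed architecture gives equality for all these $k$.*

*Proof.* For a random feasible configuration $\eta$, define

$$
\mathcal F(\eta)=H(\eta)+\mathbb E\ln w(\eta),
$$

where $H$ is Shannon entropy. Let $\eta$ have any law on feasible $S$-sets, and let $\zeta$ be a uniformly chosen $k$-subset of $\eta$. Lemma A1 gives

$$
\mathcal F(\zeta)\ge t\,\mathcal F(\eta)+\Sigma_k-\big[t\,\mathbb E\Pi(\eta)-\mathbb E\Pi(\zeta)\big]. \tag{5}
$$

A receptor state with $j\le m'$ anchors in $\eta$ remains anchored in $\zeta$ with probability $\binom kj/\binom Sj\ge p_k$. Lemma A2 therefore gives $\mathbb E\Pi(\zeta)\ge p_k\,\mathbb E\Pi(\eta)$, so

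$$
\mathcal F(\zeta)\ge t\,\mathcal F(\eta)+\Sigma_k-(t-p_k)\,\mathbb E\Pi(\eta). \tag{6}
$$

Now give $\eta$ the equilibrium law at size $S$. Then $\mathcal F(\eta)=-G_S$, while the Gibbs variational principle gives $\mathcal F(\zeta)\le-G_k$. The equality case is Eq. (3). ∎

These inequalities describe all attainable Landau functions, up to a logarithm.

**Theorem 2.** *Fix $K$, $m$ and $\Pi^*\ge0$, and consider architectures with $\Pi(\eta)\le\Pi^*$ for all feasible $\eta$. Their Landau functions satisfy*

$$
G_k\le t\,G_S+(t-p_k)\Pi^*-\Sigma_k\qquad(0\le k<S\le K). \tag{7}
$$

*Conversely, if real numbers $\Gamma_0=0,\Gamma_1,\dots,\Gamma_K$ satisfy (7), then one of these architectures has $\Gamma_k-\ln K\le G_k\le\Gamma_k$ for all $k$.*

*Proof.* The first statement follows from (4), since $p_k\le t$.

For the converse, introduce one scaffold species for each $S=1,\dots,K$. Species $S$ is the well-mixed architecture matched to $\Gamma_S$ and $\Pi^*$, with infinite repulsion on every set of $S+1$ of its units. Units of different species exclude each other. Pairwise compatible sets then have at most $K$ elements, and every load is at most $\Pi^*$.

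For $k\ge1$, species $k$ contributes exactly $e^{-\Gamma_k}$ to $Z_k$. Each species $S>k$ contributes at most this amount by (7), and the others contribute nothing. Hence $e^{-\Gamma_k}\le Z_k\le Ke^{-\Gamma_k}$. ∎

### B. Effect of valence on the barrier

**Corollary 3.** *For every architecture with local minima $S_0<S$,*

$$
B\le B^*:=\max_{S_0\le k\le S}\big[(t-p_k)\Pi_S-\Sigma_k+(1-t)g\big]\le\Big(c_m+\frac{m(m-1)}{2S}\Big)\Pi_S+g . \tag{8}
$$

*For each $m\ge2$ there is a sequence of architectures with $g=0$, $\theta\to1$ and $B/n\to c_m$.*

*Proof.* Let $M=\max\{G_{S_0},G_S\}\ge-g$. Then $tG_S-M\le-(1-t)M\le(1-t)g$, and (4) gives the first inequality. Comparing sampling with and without replacement gives $t^m\le p_k+\binom m2/S$, which proves the second.

For sharpness, take the well-mixed architecture with $S=K\ge m$, $G_K=0$ and $\Pi_K=3K\ln K$. Put $j=\min\{k,K-k\}$. We have $t-p_k\ge t(1-t)\ge j/(2K)$ and $\ln\binom Kk\le j\ln K$, so $G_k\ge\frac12j\ln K$. The global minima are therefore $0$ and $K$, and $g=0$.

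Since $p_k\le t^m$,

$$
B\ge(c_m-o(1))\Pi_K-K\ln2=(c_m-o(1))\Pi_K .
$$

Finally $\ln(1+y)=\Pi_K/\binom Km\to0$. Thus $\theta=1/(1+y)\to1$, and $n/\Pi_K\to1$ by (2). ∎

### C. Effect of stoichiometry

Let $\rho_x(\eta)$ be the probability, given $\eta$, that unit $x$ carries a receptor. Then $1-\rho_x=\Xi(\eta\setminus x)/\Xi(\eta)$. Define

$$
\beta=\Big\langle\sum_{x\in\eta}\ln\frac1{1-\rho_x(\eta)}\Big\rangle_S .
$$

At low occupancy, $\beta$ is approximately the number of occupied units.

**Corollary 4.** *(i) If $G_S\le0$, then $S\le Z_1\,e^{1+\Pi_S/S}$.*

*(ii) If $G_S\le G_{S-1}$, then*

$$
-G_S\ge S-1-\tfrac12\ln S-(\beta-\Pi_S),\qquad\text{where}\quad\beta-\Pi_S\le(m-1)\Pi_S. \tag{9}
$$

*If direct pair attractions between units are added, with mean total magnitude $E_{\rm ss}$ at size $S$, the lower bound in (9) decreases by $E_{\rm ss}$.*

In (i), $Z_1$ is the number of units that the zone would hold if they were independent. So (i) limits the collective amplification of the scaffold.

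At the transition, the left side of (9) equals $g$. Without direct attraction, an all-or-none transition therefore requires $(m-1)\Pi_S\gtrsim S$. In other words, each uncrowded receptor can bring in at most about $m-1$ scaffold units.

*Proof.* For (i), use (4) with $k=1$, together with $p_1\ge0$ and $\binom KS\le(eK/S)^S$.

For (ii), take $k=S-1$ and the equilibrium law in (5). Then $\mathbb E\Pi(\zeta)=\Pi_S-\beta/S$, so

$$
G_S\le G_{S-1}\le\Big(1-\frac1S\Big)G_S-\Sigma_{S-1}+\frac{\beta-\Pi_S}{S}.
$$

Multiply by $S$ and use

$$
S\,\Sigma_{S-1}=\ln\binom KS+S\ln\frac S{K-S+1}\ge\ln\frac{S^S}{S!}\ge S-1-\tfrac12\ln S .
$$

Lemma A2, with $p_{S-1}=1-m'/S$, gives $\beta\le m\Pi_S$.

Equation (5) holds with any function in place of $\Pi$, so we may add the pair attraction to $\Pi$. A pair survives one deletion with probability $1-2/S$, which adds $E_{\rm ss}/S$ to the bracket in (5). ∎

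### D. Lifetime of the two phases

Consider any irreducible continuous-time Markov chain on the pairs $(\eta,\xi)$ that obeys detailed balance with respect to their weights. Assume the following for feasible $\eta$ with $|\eta|\le S$.

- **(K1)** A unit carrying no receptor leaves at rate at least $1/\tau$.
- **(K2)** With $\eta$ held fixed, the receptor dynamics has spectral gap at least $1/\tau$.
- **(K3)** For $x\in\eta$, $\ |\ln a(\eta)-\ln a(\eta\setminus x)|+\Pi(\eta)-\Pi(\eta\setminus x)\le L$.

Other moves, such as lateral diffusion, are allowed. Let $T$ be the mean duration of a cycle of assembly and dissolution. Precisely, $1/T$ is the long-run frequency of passages from $\{|\eta|\ge S\}$ to $\{|\eta|\le S_0\}$.

**Theorem 5.** *Assume (K1)–(K3) and put $\ell=2L+\ln(2S|V|)$. Then*

$$
\ln\frac T\tau\le\max_{S_0\le k\le S}\hat G_k-\min_jG_j+\ell\big(4+\sqrt{S\ln S}\big). \tag{10}
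$$

*At the transition, the first two terms on the right sum to $B^*$. The well-mixed architecture has dynamics satisfying these assumptions for which $\ln(T/\tau)$ is at least the sum of those two terms minus $\ln S$.*

The proof is in Appendix B. The last term of (10) is $o(S)$ when $L+\ln|V|=o(\sqrt{S/\ln S})$.

For the sequence in Corollary 3, $L=O(\ln K)$. There $T=\tau e^{(c_m+o(1))n}$, although each receptor stays for a mean time of only $\tau$.

### E. Effect of direct attraction in the mesoscopic model

In terms of the synaptic numbers $S$ and $n$, now real variables, the free energy of [2] is

$$
G(S,n)=F(S)+n\,v(S)+\Phi(n),\qquad v'\le0 .
$$

Here $F$ contains all synaptic scaffold terms, including direct attraction. The function $\Phi$ contains the synaptic receptor entropy and the free energy of the extrasynaptic zone.

We assume $\Phi''\ge1/n$. The receptor entropy alone supplies this curvature, so the assumption holds when the extrasynaptic free energy is convex in its receptor number. Up to a constant, the load is $\Pi(S)=\max_n[-nv(S)-\Phi(n)]$.

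**Proposition 6.** *Assume $\Phi''\ge1/n$, and let $(S_0,n_0)$ and $(S_1,n_1)$ be interior minima with $S_0<S_1$.*

*(i) If they have equal free energy, $SF''\ge\kappa>0$ and $-Sv'\le m_*$, then*

$$
\kappa\,(S_1-S_0)\le(m_*-1)n_1+n_0\le m_*n_1 .
$$

*(ii) If $F$ is convex and $P=e^{-v}$ is a polynomial of degree at most $m$ with nonnegative coefficients, then the lower barrier of $F-\Pi$ is at most $c_m[\Pi(S_1)-\Pi(S_0)]$.*

*Proof.* (i) Since $\Phi'(n_i)=-v(S_i)$, we have $n_0\le n_1$. At a stationary point,

$$
-G=(SF'-F)+(n\Phi'-\Phi)+nSv'.
$$

Subtracting the values at the two minima gives

$$
0\ge\int_{S_0}^{S_1}SF''\,dS+\int_{n_0}^{n_1}n\Phi''\,dn-m_*n_1\ge\kappa(S_1-S_0)+n_1-n_0-m_*n_1 .
$$

(ii) As a function of $P$, the load has derivative $n/P$. This is nonincreasing, because $dn/d\ln P=1/\Phi''\le n$. So the load is increasing and concave in $P$.

Put $S_t=(1-t)S_0+tS_1$. The Taylor coefficients of $P$ at $S_0$ are nonnegative, so

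$$
P(S_t)\ge P(S_0)+t^m[P(S_1)-P(S_0)].
$$

The same inequality follows for $\Pi$. By convexity of $F$, the function $F-\Pi$ exceeds its chord by at most $(t-t^m)[\Pi(S_1)-\Pi(S_0)]$. ∎

For the functions used in the figures of [2], with $s$ the scaffold coverage,

$$
SF''=\frac1{1-s}-2.3s+6s^3\ge0.83,\qquad -Sv'=12s(1+s)e^{-2s-s^2}\le2.61 .
$$

Under the assumption on $\Phi$, a localized phase with 50 receptors therefore gains fewer than 160 scaffold proteins at the transition. This holds for any signal, chemical potential or receptor saturation density.

## V. Discussion

### A. Summary and comparison with other theories

At given capacity, valence, load and depth of the localized phase, no architecture has a higher Landau function than the well-mixed one between the empty and localized states. Individual binding energies do not appear in this comparison.

Earlier work on synaptic stability analyzes particular mechanisms, including cooperative insertion [4], reaction–diffusion patterns [5] and aggregation with removal [6]. Bialek [7] sought a general limit on biochemical switches. He obtained one in a diffusion approximation, in terms of the copy number of a single slow species. Our bound concerns the exchanging partner and allows arbitrary spatial structure.

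Blom and Godec [8] compared exact, Bethe and mean-field free energies of nearest-neighbor adhesion clusters, treating large-cluster kinetics by a local equilibrium approximation. Theorem 5 needs no such approximation. Rigorous cut-width bounds on relaxation [9] depend on the interaction graph and coupling strength. Equation (9) is an exact, one-sided relative of the rule in Wertheim's theory [10] that bonds lower the pressure.

Several mathematical ingredients are known:

- Without receptors and with only pairwise hard cores, Theorem 1 is the Maclaurin inequality for cliques, due to Khadzhiivanov, Sós and Straus, and Fisher and Ryan [11].
- The entropy form of the Motzkin–Straus theorem [12] used in Lemma A1 is due to Chao and Yu [13].
- Lemma A2 applies Shearer's inequality [14], and Appendix B uses the blowing-up idea of [15].
- The constant $c_m$ also occurs as the error in convexifying a monomial [16].

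To our knowledge, the inequality with receptors, its converse, its kinetic form and its stoichiometric consequences are new.

### B. Implications and qualitative comparison with experiments

*a. Low occupancy restricts reciprocal stabilization.* Take $S=300$ and $n=50$, with each protein counted as a unit, and suppose that every $\rho_x(\eta)\le0.3$. Then $\beta<107.1$ and $\Pi_S\ge50$, so Corollary 4 gives $-G_S>239-E_{\rm ss}$. Coexistence with a nearly empty state requires about $240\,k_{\rm B}T$ of direct attraction. The receptor term $\beta-\Pi_S$ supplies less than $58\,k_{\rm B}T$.

*b. At these numbers, most of the cohesion must have another source.* Direct attraction, preassembled oligomers and cytoplasmic cross-linkers are candidates. This agrees qualitatively with the condensation of purified PSD scaffold mixtures [17]. Receptors can still trigger the transition of a scaffold that is already close to condensing.

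*c. Valence limits the resulting barrier.* In the setting of Proposition 6(ii), a load difference of 50 gives at most $12.5\,k_{\rm B}T$ for divalent receptors and $23.7\,k_{\rm B}T$ for tetravalent ones. An Arrhenius estimate requires about $11\,k_{\rm B}T$ to extend ten minutes to a year. The limit thus falls in the range relevant to memory.

### C. Future problems

The static bounds hold at every size, but the error term in (10) is not small at $S=300$. A useful kinetic prefactor remains to be found. The extremal architecture lets a receptor bridge any units, so a finite molecular reach should lower the optimum. Finally, active recycling breaks detailed balance, and we do not know how much dissipation is needed to exceed (8).

## Appendix A. Technical notes

### A.1 Thinning the scaffold

**Lemma A1.** *Let $\eta$ be a random feasible $S$-set and $\zeta$ a uniformly chosen $k$-subset of it. Then*

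$$
H(\zeta)\ge tH(\eta)+\Sigma_k,\qquad \mathbb E\ln a(\zeta)\ge t\,\mathbb E\ln a(\eta).
$$

*Proof.* Each term $\ln z_x$ survives with probability $t$, and each term $-U_Q\le0$ survives with probability at most $t$. This proves the second inequality.

For the first, we use the Motzkin–Straus theorem [12]. It states that if a graph has no clique larger than $\omega$, two independent vertices with the same law are adjacent with probability at most $1-1/\omega$.

List $\eta$ in uniformly random order as $X_1,\dots,X_S$, and put $h_i=H(X_i\mid X_1,\dots,X_{i-1})$. Fix $i<S$ and condition on $X_1,\dots,X_{i-1}$. Then $X_i$ and $X_{i+1}$ have a common law $q$ and are compatible almost surely. Pairwise compatible subsets of the support of $q$ have at most $K-i+1$ elements, since they can be joined to $X_1,\dots,X_{i-1}$.

The mutual information of the pair is its relative entropy with respect to $q\otimes q$. It is therefore at least

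$$
-\ln(q\otimes q)(\text{compatible pairs})\ge\ln\frac{K-i+1}{K-i}.
$$

By exchangeability, its average over the conditioning is $h_i-h_{i+1}$. Hence $h_i-\ln(K-i+1)$ is nonincreasing in $i$.

The sum of the first $k$ terms of this sequence is $H(\zeta)-\ln\binom Kk$. It is at least $k/S$ times the sum of all $S$ terms, which is $H(\eta)-\ln\binom KS$. ∎

### A.2 Thinning the receptors

For a set $R$ of receptor states, put $\Xi[R]=\sum_{\xi\subset R}b(\xi)$.

**Lemma A2.** *If a random subset $R'\subset R$ contains each element with probability at least $p$, then $\mathbb E\ln\Xi[R']\ge p\ln\Xi[R]$.*

*Proof.* Deleting elements cannot increase $\Xi[R']$. After further random deletions, we may assume that every inclusion probability equals $p$.

Draw $\xi$ independently of $R'$ with law $b(\xi)/\Xi[R]$. For each fixed $R'$, the Gibbs principle gives

$$
\ln\Xi[R']\ge H(\xi\cap R')+\mathbb E_\xi\ln b(\xi\cap R').
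$$

Order $R$, and let $I_r$ be the indicator of $r\in\xi$. Since conditioning lowers entropy,

$$
H(\xi\cap R')\ge\sum_{r\in R'}H(I_r\mid I_{r'},\ r'<r).
$$

The average of this sum over $R'$ is $pH(\xi)$. As in Lemma A1, repulsion gives $\mathbb E\ln b(\xi\cap R')\ge p\,\mathbb E\ln b(\xi)$. Finally, $H(\xi)+\mathbb E\ln b(\xi)=\ln\Xi[R]$. ∎

### A.3 Load, receptor number and conservation

Fix $\eta$, and let $\phi(\lambda)$ be its load when every $y_r$ is multiplied by $\lambda$. Its mean receptor number is $n(\eta)=\phi'(1)$.

Retain each anchored state independently with probability $\lambda\le1$. Then $\mathbb E\,\Xi[R']=e^{\phi(\lambda)}$, so Jensen's inequality and Lemma A2 give $\phi(\lambda)\ge\lambda\phi(1)$. Letting $\lambda\uparrow1$ yields $n(\eta)\le\Pi(\eta)$.

Also, $\phi$ is convex in $\ln\lambda$ and $W\ge0$, so

$$
\Pi(\eta)+n(\eta)\ln\lambda\le\phi(\lambda)\le\lambda\sum_{r:D_r\subset\eta}y_r .
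$$

Averaging at size $S$ and taking $\lambda=\theta$ completes the proof of (2).

Now suppose that there are $N$ receptors in total, with the unbound ones occupying $M\ge2N$ membrane sites. Binding $j$ of them carries the factor

$$
\binom M{N-j}\Big/\binom MN=(N/M')^je^{-W(j)},\qquad M'=M-N+1 .
$$

For $j<N$,

$$
W(j+1)-W(j)=-\ln(1-j/N)+\ln(1+j/M').
$$

Since $M'>N$, this is a power series in $j$ with nonnegative coefficients and no constant term. Each positive power of $j$ is a nonnegative combination of the $\binom ji$ with $i\ge1$. Thus, for $j\le N$, $W(j)$ is a nonnegative combination of the $\binom ji$ with $i\ge2$. Assigning infinite energy to sets of size $N+1$ shows that conservation is a repulsive interaction.

## Appendix B. Proof of the lifetime bound

For a finite irreducible reversible chain with stationary law $\pi$ and rates $q$, put

$$
\mathcal E(u)=\tfrac12\sum_{\alpha,\alpha'}\pi(\alpha)q(\alpha,\alpha')\,[u(\alpha)-u(\alpha')]^2 .
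$$

The long-run frequency of passages from one set to a disjoint set is the minimum of $\mathcal E(u)$ over functions equal to 1 on the first and 0 on the second [18]. Let $u$ be the minimizer for our two sets, so that $\mathcal E(u)=1/T$. Write $Z=\sum_jZ_j$.

**Step 1: averaging over receptors.** Let $f(\eta)$ and ${\rm Var}_\eta u$ be the conditional mean and variance of $u$ given $\eta$.

Take $\zeta=\eta\setminus x$. Write $f(\eta)-f(\zeta)$ as the average of

$$
[f(\eta)-u(\eta,\xi)]+[u(\eta,\xi)-u(\zeta,\xi)]
$$

over the equilibrium receptor law on $\zeta$. Cauchy–Schwarz gives

$$
\Xi(\zeta)[f(\eta)-f(\zeta)]^2\le2\,\Xi(\eta)\,{\rm Var}_\eta u+2\sum_{\xi\text{ anchored in }\zeta}b(\xi)[u(\eta,\xi)-u(\zeta,\xi)]^2 .
$$

Multiply by $a(\eta)$ and sum. Assumption (K2) bounds the first term by receptor moves, and (K1) bounds the second by scaffold moves. Therefore

$$
\mathcal E_0:=\sum_{|\eta|\le S}\sum_{x\in\eta}a(\eta)\,\Xi(\eta\setminus x)\,[f(\eta)-f(\eta\setminus x)]^2\le\frac{2S\tau Z}{T}. \tag{11}
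$$

**Step 2: locating a bottleneck.** For $S_0\le k<S$, let $\mathcal D_k$ consist of the $k$-sets $\zeta$ that have a feasible extension $\zeta\cup x$ with $|f(\zeta\cup x)-f(\zeta)|\ge1/S$. Writing $w(\cdot)$ also for the total weight of a family, (K3) gives

$$
\mathcal E_0\ge S^{-2}e^{-L}\,w(\mathcal D_k). \tag{12}
$$

Along any sequence of deletions from size $S$ to size $S_0$, the function $f$ falls from 1 to 0. The sequence must therefore meet some $\mathcal D_k$. Averaging over deletion orders, every feasible $S$-set has some $k$ for which at least a fraction $1/S$ of its $k$-subsets lie in $\mathcal D_k$.

By (K3), $\Pi_S\le SL$. Markov's inequality then shows that the $S$-sets with $\Pi(\eta)\le\Pi_S+L$ have weight at least $Z_S/(S+1)$. Hence there are a single $k$ and a family $\mathcal A$ of $S$-sets with both properties, such that

$$
w(\mathcal A)\ge\frac{Z_S}{S(S+1)} .
$$

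Draw $\eta$ from $\mathcal A$ with probability proportional to $w$, and let $\zeta$ be a uniform $k$-subset. Equation (6) gives

$$
\mathcal F(\zeta)\ge-\hat G_k-L-\ln[S(S+1)]. \tag{13}
$$

**Step 3: the bottleneck has large weight.** Put $d(\zeta)=\min_{\zeta'\in\mathcal D_k}|\zeta\setminus\zeta'|$.

Fix $\eta\in\mathcal A$ and reveal the elements of $\zeta$ one at a time. Two choices of the next element are coupled by transposing them, which changes $d$ by at most one. The Azuma–Hoeffding inequality therefore gives

$$
1/S\le\mathbb P(d=0\mid\eta)\le\exp\big[-2\,\mathbb E(d\mid\eta)^2/k\big].
$$

It follows that $\mathbb Ed\le\sqrt{S\ln S}$. This also holds for $k=0$, when $d=0$.

By (K3), feasible $k$-sets at distance $d$ have weights within a factor $e^{2Ld}$, as one sees by passing through their intersection. At most $(S|V|)^d$ sets lie at distance $d$ from a given one. The definition of $\ell$ thus gives

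$$
\sum_{|\zeta|=k}w(\zeta)e^{-\ell d(\zeta)}\le w(\mathcal D_k)\sum_{d\ge0}2^{-d}=2w(\mathcal D_k).
$$

Applying the Gibbs principle to the sum on the left,

$$
\ln[2w(\mathcal D_k)]\ge\mathcal F(\zeta)-\ell\sqrt{S\ln S}. \tag{14}
$$

Combining (11)–(14),

$$
T/\tau\le4S^4(S+1)\,Z\,\exp\big(2L+\hat G_k+\ell\sqrt{S\ln S}\big).
$$

Now $Z\le2|V|e^{-\min_jG_j}$ and $16S^5|V|e^{2L}\le e^{4\ell}$, which proves (10). At the transition $G_S=\min_jG_j=-g$, so (3) identifies the leading terms with $B^*$.

**Step 4: sharpness.** In the well-mixed architecture, let receptors and unoccupied units leave at rate $1/\tau$, with arrival rates fixed by detailed balance. Conditions (K1) and (K2) hold, and so does (K3) for a finite $L$.

For $S_0<k\le S$, use the indicator of $|\eta|\ge k$ as a test function. This gives $1/T\le kZ_k/(\tau Z)$, and hence

$$
\ln(T/\tau)\ge\hat G_k-\min_jG_j-\ln S .
$$

Since $S_0$ is a local minimum, maximizing over these $k$ completes the proof. ∎

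## Appendix C. Note for the biologists

A receptor that exchanges with the surrounding membrane holds a scaffold together only while it bridges scaffold molecules. As long as binding sites are far from saturated, tighter binding is already reflected in the number of receptors present. Counting receptors and their binding sites therefore limits what they can do, even when affinities and molecular arrangement are unknown.

For an all-or-none synapse at equilibrium, held together only by such bridges, the limits are simple. A receptor with two sites can bring in at most about one scaffold unit and add at most a quarter of $k_{\rm B}T$ to the barrier. With four sites, the limits are about three units and half a $k_{\rm B}T$. A synapse that exceeds them must rely on something further, such as scaffold–scaffold bonds, other cross-linkers, saturated binding or energy consumption.
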